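# The Convex Feasible Set Algorithm: A Dimension Threshold for Convergence and Global Optimality in Planar Motion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex feasible set algorithm (CFS) of Liu, Lin and Tomizuka minimizes a convex cost over a non-convex set through a sequence of convex subproblems. Their main theorem asserts that the iterates converge to a KKT point. This paper shows that the assertion is true in dimensions one and two and false in every higher dimension. A much stronger conclusion is then proved for planar motion planning with a velocity cost and rounded static obstacles. For all sufficiently fine discretizations, the unmodified algorithm converges to the unique global minimizer in the homotopy class of its first iterate. Every iteration reduces the optimality gap by an explicit factor that does not depend on the number of waypoints. The dependence of this factor on the initial cost is optimal up to a constant.

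**Key words.** Non-convex optimization, robot motion planning, linear convergence, CAT(0) space

**AMS subject classifications.** 90C26, 90C55, 68T40, 53C23

## 1. Introduction

A robot that re-plans online can afford only a limited number of solver iterations. It is therefore important to know where the iterates go, and whether more waypoints require more iterations. The convex feasible set algorithm [1] repeatedly minimizes the cost over a convex subset of the feasible set. According to [1, Theorem 4.1], its iterates converge to a KKT point, called there a weak local optimum. No rate is given, and such a point need not be a local minimizer.

Several lines of work treat methods of this type. Stationarity of cluster points is shown in [2, 3], and a modified method reaches B-stationary points [4]. Convergence of the whole sequence follows from the Kurdyka–Łojasiewicz (KL) property [5, 6], recently also for non-smooth constraints and inexact subproblems [7, 8]. For non-convex problems these results give stationary limits and local rates, with constants that depend on the discretized problem. In trajectory optimization, successive convexification has a local rate under conditions at the limit [9, 10], and convergence of the costs is proved for the biconvex planner in [11]. Global optimality has been pursued with other methods [12, 13]. To our knowledge, neither optimality in a homotopy class nor a linear rate independent of the horizon is known for CFS or for related inner approximation methods.

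This paper has two results. Theorem 4.1 determines the dimensions in which the theorem of [1] is true. In $\mathbb R^3$ it can fail for almost every feasible initial guess, even with a quadratic cost and one smooth convex obstacle. Any improvement must therefore use more structure. Theorem 5.1 shows that planar motion planning with a velocity cost has enough structure, although its dimension is arbitrarily large. It replaces the KKT point by the global minimizer in a homotopy class, and it gives a linear rate from the first iteration. No KL property, second-order condition or strict complementarity is assumed.

The main idea is that one CFS iteration achieves a fixed fraction of the decrease of one step of Birkhoff's curve shortening. Planar free space is locally CAT(0) [14, 15], which converts this local decrease into a global one. A second-order argument then removes the discretization error. Birkhoff's process was analyzed in the energy norm in [16], and local shortening was used to compute CAT(0) geodesics in [17]. Our counterexample adapts the classical spiral for gradient flows (see [18]). The proof in dimension two follows the principle of attraction to an arc of equilibria [19].

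Section 2 states the problems and Section 3 describes the algorithm. Section 4 proves the dimension threshold, Section 5 proves global optimality, and Section 6 concludes.

## 2. The Optimization Problem

### 2.1. The Benchmark Problem

The problem studied in [1] is
$$\min_{\mathbf x\in\Gamma}J(\mathbf x),\qquad \Gamma=\{\mathbf x\in\mathbb R^n:\phi_i(\mathbf x)\ge0,\ i=1,\dots,N\}.\tag{2.1}$$

**Assumption 2.1 (Cost).** $J$ is $C^2$, strictly convex and radially unbounded.

**Assumption 2.2 (Constraint).** Each $\phi_i$ is semi-convex, i.e., $\phi_i(\mathbf x)+\frac12\mathbf x^TH_i\mathbf x$ is convex for some $H_i\succeq0$. At each $\mathbf x\in\Gamma$ there is a direction in which every active $\phi_i$ has a negative directional derivative.

Both assumptions are used in [1]. The sub-differential $D\phi_i$ is locally bounded and has a closed graph. A point $\mathbf x\in\Gamma$ is a *weak local optimum* if $\nabla J(\mathbf x)=\sum_i\lambda_id_i$ with $d_i\in D\phi_i(\mathbf x)$, $\lambda_i\ge0$ and $\lambda_i\phi_i(\mathbf x)=0$. The Euclidean norm is written $|\cdot|$.

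### 2.2. The Motion Planning Problem

Let $\Omega=\{p\in\mathbb R^2:\varphi_j(p)\ge0\text{ for all }j\}$ be a connected free space, described by finitely many semi-convex functions.

**Assumption 2.3 (Environment).**

1. For each $p\in\Omega$, the functions $\varphi_j$ that vanish at $p$ have Lipschitz gradients near $p$, and some $v$ satisfies $\nabla\varphi_j(p)\cdot v>0$ for all of them.
2. Except at finitely many points, $\partial\Omega$ is locally a $C^2$ curve.
3. On $\Omega$, the sub-gradients of each $\varphi_j$ are bounded, and $\varphi_j$ is bounded away from zero outside a bounded set.

An example is a family of convex polygons with a positive safety margin, described by signed distances, whose enlarged boundaries are disjoint or cross transversally in pairs. Non-convex obstacles are also allowed.

Fix a start $x_0$ and a goal $G\ne x_0$ in $\Omega$. For a horizon $h$, put $m=h+1$ and $x_m=G$. We consider the planning problem of [1, Section 5] with the velocity cost:
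$$J(\mathbf x)=m\sum_{q=1}^m|x_q-x_{q-1}|^2,\qquad \mathbf x=(x_1,\dots,x_h)\in\Gamma=\Omega^h.\tag{2.2}$$

A trajectory is identified with the piecewise linear path on $[0,1]$ that passes through $x_q$ at time $q/m$. For $H^1$ paths put $\langle a,b\rangle=\int_0^1a'\cdot b'$ and $\|a\|^2=\langle a,a\rangle$, so that $J(\mathbf x)=\|\mathbf x\|^2$. A subscript $I$ restricts the integral to an interval $I$.

Expressions such as $|\mathbf w|^2U(\mathbf x)$, for a vector field $U$, are formed at the waypoints and then interpolated. If $I$ is a union of grid intervals and $M=\max_I|\mathbf w|$, taking differences gives
$$\big\||\mathbf w|^2U(\mathbf x)\big\|_I\le 2M\sup|U|\,\|\mathbf w\|_I+M^2\operatorname{Lip}(U)\,\|\mathbf x\|_I.\tag{2.3}$$

## 3. Solving the Optimization Problem

### 3.1. The Convex Feasible Set Algorithm

Given $\mathbf x$, CFS selects $d_i\in D\phi_i(\mathbf x)$ and closed convex sets $\mathcal F_i(\mathbf x)$. All three constructions in [1, Section 3.2] satisfy
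$$\Big\{\mathbf y:\phi_i(\mathbf x)+d_i\cdot(\mathbf y-\mathbf x)\ge\tfrac12(\mathbf y-\mathbf x)^TH_i(\mathbf y-\mathbf x)\Big\}\subset\mathcal F_i(\mathbf x)\subset\{\phi_i\ge0\}.\tag{3.1}$$
For convex $\phi_i$, the set $\mathcal F_i(\mathbf x)$ is the half-space on the left with $H_i=0$. With $\mathcal F=\bigcap_i\mathcal F_i$, the iteration is
$$\mathbf x^+=\arg\min_{\mathbf y\in\mathcal F(\mathbf x)}J(\mathbf y),\qquad \mathbf x^{(k+1)}=(\mathbf x^{(k)})^+.$$
As in [1], we assume $\mathcal F(\mathbf x^{(0)})\ne\emptyset$ and study the infinite sequence. Since $\mathbf x\in\mathcal F(\mathbf x)$ for feasible $\mathbf x$, the iterates with $k\ge1$ are feasible and their costs do not increase. Our results allow any choice of sub-gradients.

### 3.2. The Size of the Convex Feasible Set

In problem (2.2), $\mathcal F(\mathbf x)=\prod_qF(x_q)$, where $F(p)=\bigcap_jF_j(p)$ and $F_j$ satisfies (3.1) for $\varphi_j$. The following lemma defines a length $r$ that depends only on the functions $\varphi_j$ and the matrices $H_j$.

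**Lemma 3.1 (Quadratic correction).** *Under Assumption 2.3 there is a Lipschitz field $\nu$ with $|\nu|\le1$ and the following properties. First, $\nabla\varphi_j\cdot\nu>0$ on $Z_j=\Omega\cap\{\varphi_j=0\}$. Second, for every sufficiently small $r>0$, all $p,p+w\in\Omega$ with $|w|\le r$, and all $t\in[0,1]$,*
$$p+tw+t|w|^2\nu(p)/r\in F(p),\tag{3.2}$$
$$p+tw+t(1-t)|w|^2\nu(p)/r\in\Omega.\tag{3.3}$$

*Proof.* The sets $Z_j$ are compact. Patching the normalized directions in Assumption 2.3 by a partition of unity gives $\nu$. Choose $a,b,\eta>0$ with $H_j\preceq bI$ such that, for $p$ within $\eta$ of $Z_j$, the gradient $\nabla\varphi_j$ is $b$-Lipschitz on the ball $B(p,\eta)$ and satisfies $\nabla\varphi_j\cdot\nu(p)\ge a$ there. Let $r\le\min\{\eta/2,2a/(5b)\}$.

For such $p$, the point $z$ in (3.2) satisfies $|z-p|\le2t|w|$. Also $\varphi_j(p)+\nabla\varphi_j(p)\cdot w\ge-b|w|^2/2$. Hence
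$$\varphi_j(p)+\nabla\varphi_j(p)\cdot(z-p)\ge t|w|^2(a/r-b/2)\ge\tfrac b2|z-p|^2,$$
so $z\in F_j(p)$. Moreover $\varphi_j(p+tw)\ge-\frac b2t(1-t)|w|^2$, and the last term in (3.3) raises $\varphi_j$ by at least $\frac art(1-t)|w|^2$.

At the other points $p\in\Omega$, the function $\varphi_j$ is bounded away from zero and has bounded sub-gradients. For small $r$, (3.1) then gives $B(p,2r)\subset F_j(p)$, and this closed ball contains both points. ∎

We fix such an $r$ with $\operatorname{Lip}(\nu)\le1/r$.

## 4. Properties of the Convex Feasible Set Algorithm

**Theorem 4.1 (Dimension threshold).**

1. *If $n\le2$ and Assumptions 2.1 and 2.2 hold, the CFS iterates converge to a weak local optimum.*
2. *For every $n\ge3$ there is a problem satisfying all assumptions of [1], with $J(\mathbf x)=|\mathbf x|^2$ and one convex obstacle with $C^\infty$ boundary, on which CFS fails to converge for almost every feasible initial guess.*

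The argument in [1, Proposition 4.6] bounds the squared norm of a sum of steps by the sum of their squared norms, which is not valid. Its identification of limits as KKT points can be retained, and we include a short proof (see also [2, 3]).

### 4.1. Preliminary Results

By Assumption 2.2, each $\bar{\mathbf x}\in\Gamma$ has a unit vector $e$ and a constant $a_0>0$ such that
$$d\cdot e\ge a_0\quad\text{for all }d\in D\phi_i(\mathbf x),\ \mathbf x\text{ near }\bar{\mathbf x},\ i\text{ active at }\bar{\mathbf x}.\tag{4.1}$$

**Lemma 4.2 (Cluster points).** *Let $a=\lim J(\mathbf x^{(k)})$. The steps tend to zero, and the cluster set $\mathcal K$ is a compact connected subset of $\{J=a\}$ consisting of weak local optima.*

*Proof.* The midpoint of $\mathbf x^{(k)}$ and $\mathbf x^{(k+1)}$ lies in $\mathcal F(\mathbf x^{(k)})$, so its cost is at least $a$. Boundedness and strict convexity force the steps to zero. Thus $\mathcal K$ is compact and connected.

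Take a subsequence along which the iterates converge to $\bar{\mathbf x}$ and the sub-gradients converge. The quadratic inequalities in (3.1) tend to a convex system that $\bar{\mathbf x}$ satisfies. By (4.1), $\bar{\mathbf x}+te$ satisfies it strictly for small $t>0$. Every strict solution eventually belongs to $\mathcal F(\mathbf x^{(k)})$ along the subsequence, and so has cost at least $a$. Strict solutions are dense in the solution set. Hence $\bar{\mathbf x}$ minimizes $J$ on that set, and Slater's condition gives the multipliers. ∎

### 4.2. Proof of Convergence for $n\le2$

For $n=1$ the level set is finite, and Lemma 4.2 suffices. Let $n=2$ and suppose that $\mathcal K$ is not a point. Then $a>\min J$, and $\mathcal K$ contains an arc of the $C^2$ curve $\{J=a\}$. The arc is not straight, so it has an interior point $\bar{\mathbf x}$ of positive curvature. Since $\nabla J(\bar{\mathbf x})\neq0$, Lemma 4.2 and (4.1) give $\nabla J(\bar{\mathbf x})\cdot e>0$.

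Let $\mathbf x$ be an iterate near $\bar{\mathbf x}$, and put $\delta=J(\mathbf x)-a\ge0$. Then $\mathbf x=\mathbf p+te$, where $\mathbf p$ is on the arc and $t\ge c_1\delta$. Here the $c_l$ are positive constants independent of the iterate. As $\mathbf p\in\Gamma$, (4.1) gives $\phi_i(\mathbf x)\ge c_2\delta$ for the constraints active at $\bar{\mathbf x}$. The same bound holds for the others by continuity. By (3.1), $\mathbf x-c_3\delta e\in\mathcal F(\mathbf x)$. Therefore
$$J(\mathbf x^+)-a\le(1-c_4)\delta.$$

The Hessian of $\exp J$ is $\exp(J)(\nabla^2J+\nabla J\nabla J^T)$, which is positive definite at $\bar{\mathbf x}$ because the curvature is positive. The point $\mathbf x^+$ minimizes $\exp J$ on the segment $[\mathbf x,\mathbf x^+]$. Since the steps tend to zero, it follows that $|\mathbf x^+-\mathbf x|^2\le c_5\delta$ for all late iterates near $\bar{\mathbf x}$.

Start from a late iterate very close to $\bar{\mathbf x}$. While the sequence stays in the neighborhood where these estimates hold, its total length is $O(\sqrt\delta)$. It therefore never leaves, and it converges. This is a contradiction. ∎

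### 4.3. Proof of Non-Convergence for $n\ge3$

It suffices to treat $n=3$, since unconstrained coordinates can be appended.

*A function on the sphere.* Write $u\in S^2$ as $(\varrho\cos\vartheta,\varrho\sin\vartheta,z)$ with $\varrho=\sqrt{1-z^2}$. Put $s=1/|z|$, $\chi=s-\vartheta$, and
$$g(u)=\exp(-s+2\varrho\sin\chi),\qquad g=0\text{ on the equator}.$$
Since $\varrho\sin\chi=u_1\sin s-u_2\cos s$, the function $g$ is $C^\infty$, is flat on the equator, and has nonzero gradient at the poles. At any other critical point, differentiation in $\vartheta$ gives $\cos\chi=0$. Differentiation in $z$ then gives $\sin\chi=1$ and $\varrho=2|z|^3$. So the critical set consists of the equator and two mirror-image points, which must be the global maximizers.

*The obstacle.* Let $R=1+\epsilon g$ and
$$\psi(\mathbf x)=\max_{u\in S^2}\,[u\cdot\mathbf x-R(u)],\qquad \phi(\mathbf x)=\max\{\psi(\mathbf x),(|\mathbf x|_\infty-3)/4\}.$$
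Take $\epsilon>0$ small, with $\epsilon\max g<1/8$. For $|\mathbf x|\ge1/5$, the maximized function divided by $|\mathbf x|$ is, up to a constant, a small $C^2$ perturbation of a height function on $S^2$. Its maximizer $u(\mathbf x)$ is therefore unique and smooth, and $\nabla\psi(\mathbf x)=u(\mathbf x)$.

We have $|\mathbf x|-9/8<\psi(\mathbf x)\le|\mathbf x|-1$. Thus $\phi=\psi$ for $|\mathbf x|\ge1/2$, and $\phi$ is polyhedral for $|\mathbf x|<1/4$. So $\phi$ is convex and piecewise smooth, has a nonzero sub-gradient everywhere, and has a unit gradient on its zero set. The set $\Gamma=\{\phi\ge0\}$ is the closed exterior of a smooth convex body. It is connected, and each of its points lies in a half-space contained in it. This verifies the assumptions of [1].

*The iteration.* Let $\mathbf x^{(0)}\in\Gamma$ and $u_k=u(\mathbf x^{(k)})$. Then $\mathcal F(\mathbf x^{(k)})=\{\mathbf y:u_k\cdot\mathbf y\ge R(u_k)\}$, so $\mathbf x^{(k+1)}=R(u_k)u_k$. The maximality of $u_{k+1}$ gives
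$$R(u_{k+1})\le R(u_k)\,u_k\cdot u_{k+1},\qquad R(u_k)Pu_k=\epsilon\nabla g(u_{k+1}),\tag{4.2}$$
where $P$ projects onto the tangent plane at $u_{k+1}$. Hence $g(u_k)$ does not increase, $|u_{k+1}-u_k|\to0$, and all cluster points of $u_k$ are critical. Also, if $u_{k+1}$ is critical, then $u_k=u_{k+1}$.

If $u(\mathbf x)$ is critical, then $\mathbf x$ is parallel to it. So $u_0$ is not critical when $\mathbf x^{(0)}$ lies outside one plane and two lines. In that case no $u_k$ is critical and $g(u_k)\le g(u_0)<\max g$. Thus $z_k\ne0$ and $s_k\to\infty$.

*The spiral.* By (4.2), the step length is $O(s^2g)=o(|z|)$, evaluated at $u_{k+1}$. The sequence therefore eventually stays in one hemisphere. Choose real angles with $\vartheta_{k+1}-\vartheta_k\to0$. Near the equator,
$$|\nabla s|=\varrho s^2,\quad\nabla\chi=\nabla s+O(1),\quad\nabla^2\chi=O(s^3),\quad\nabla g=g\,[(2\varrho\cos\chi-1)\nabla s+O(1)].$$
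By (4.2), $u_k$ is reached from $u_{k+1}$ in unit time along the great circle with initial velocity $(\epsilon+o(1))\nabla g(u_{k+1})$. Taylor's formula gives
$$\chi_{k+1}-\chi_k=-\epsilon\,g(u_{k+1})\,s_{k+1}^4\,\big(2\cos\chi_{k+1}-1+o(1)\big).$$
These increments tend to zero, and for large $k$ they are negative whenever $\cos\chi_{k+1}\ge3/4$. So $\chi_k$ eventually cannot cross a multiple of $2\pi$ upward, and it is bounded above. Hence $\vartheta_k=s_k-\chi_k\to\infty$ with vanishing increments. The cluster set of $\mathbf x^{(k)}$ is the entire equator. ∎

## 5. Global Optimality in Motion Planning for Mobile Robots

Consider (2.2) under Assumption 2.3. Fix $\Lambda>0$ and put
$$\theta=\frac\Lambda r,\qquad c=\frac{10^{-4}}{1+\theta^2},\qquad\varepsilon_m=\frac{\theta^2\Lambda^2}{3m},\qquad S=\{\mathbf x\in\Gamma:J(\mathbf x)\le\Lambda^2\}.$$
Throughout, $m\ge125(1+\theta^2)$. Consecutive waypoints of $\mathbf x\in S$ are at most $\Lambda/\sqrt m\le r$ apart. Joining them by the arcs (3.3) gives a path $\hat{\mathbf x}$ in $\Omega$. The energy of one arc on $[0,1]$ is $|w|^2+|w|^4|\nu(p)|^2/(3r^2)$, so
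$$\|\hat{\mathbf x}\|^2-\|\mathbf x\|^2=\|\hat{\mathbf x}-\mathbf x\|^2\le\varepsilon_m\le\Lambda^2/4.\tag{5.1}$$
The equality also holds on each grid interval.

By (3.3), two paths in $\Omega$ with the same endpoints and uniform distance at most $r$ are homotopic. Hence the homotopy class of $\hat{\mathbf x}$ is locally constant on $S$. For a class $\alpha$, let $S_\alpha$ be the corresponding compact subset of $S$. For $\mathbf x\in S_\alpha$ define the gap
$$\Delta(\mathbf x)=J(\mathbf x)-\min_{S_\alpha}J.$$

**Theorem 5.1 (Global linear convergence).** *Suppose that $J(\mathbf x^{(1)})\le\Lambda^2$, and let $\alpha$ be the class of $\mathbf x^{(1)}$. For all $k\ge1$, we have $\mathbf x^{(k)}\in S_\alpha$ and*
$$\Delta(\mathbf x^{(k)})\le(1-c)^{k-1}\Delta(\mathbf x^{(1)})+\varepsilon_m/c.\tag{5.2}$$
*Moreover, there is $m_0$, depending only on the environment, the endpoints and $\Lambda$, such that the following hold for all $m\ge m_0$.*

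1. *The cost has a unique minimizer $\mathbf x^*$ on $S_\alpha$. It is a strict local minimizer on $\Gamma$ and the only weak local optimum in $S_\alpha$.*
2. *For every $k\ge1$,*
$$\Delta(\mathbf x^{(k+1)})\le(1-c)\,\Delta(\mathbf x^{(k)}),\qquad\|\mathbf x^{(k)}-\mathbf x^*\|\le\frac{2\Lambda}{c}(1-c)^{(k-1)/2}.$$

The cost bound holds for every $m$ if $\mathbf x^{(0)}$ is sampled at equal arc length from a collision-free path of length at most $\Lambda$. For $m\ge m_0$, the gap then shrinks by a factor $\epsilon$ in $O((1+\Lambda^2/r^2)\log(1/\epsilon))$ iterations, however many waypoints are used.

### 5.1. Preliminary Results

Proposition 5.2 gives the contraction up to an error $\varepsilon_m$. Lemmas 5.3 and 5.4 prepare for Proposition 5.5, which treats the remaining case of a small gap.

We first recall some geometry. Near a boundary point, $\Omega$ is the epigraph of a Lipschitz function. So each point has a neighborhood in $\Omega$ that is a closed Jordan domain with rectifiable boundary. Such a domain is CAT(0) in its length metric [14, Theorem 2.1]. The universal cover of a complete, connected, locally CAT(0) length space is CAT(0) [15, Theorem II.4.1]. This applies to the universal cover $(X,d)$ of $\Omega$.

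Consequently each class $\alpha$ contains a unique shortest path $\gamma$ of constant speed $L$, and $\gamma$ is the unique minimizer of $\|\cdot\|^2$ in $\alpha$. For nonempty $S_\alpha$,
$$L^2-\varepsilon_m\le\min_{S_\alpha}J\le L^2.\tag{5.3}$$
The lower bound follows from (5.1). The upper bound is trivial if $L>\Lambda$. Otherwise sample $\gamma$, and note that the resulting path $\hat{\mathbf x}$ is within $3\Lambda/m\le r$ of $\gamma$.

We also use Reshetnyak's majorization theorem [20] for polygons. For any $P_0,\dots,P_K\in X$ there are $Q_0,\dots,Q_K\in\mathbb R^2$ such that
$$|Q_i-Q_j|\ge d(P_i,P_j),\quad\text{with equality if }j=i+1\text{ or }(i,j)=(0,K).\tag{5.4}$$

**Proposition 5.2 (Global descent).** *Every $\mathbf x\in S_\alpha$ satisfies $J(\mathbf x)-J(\mathbf x^+)\ge\frac54c\,\Delta(\mathbf x)-\varepsilon_m$.*

*Proof. Step 1: short blocks.* Partition $[0,1]$ from left to right into blocks $I_1,\dots,I_K$ of grid intervals. Write $T_i=|I_i|$ and $E_i=\|\hat{\mathbf x}\|_{I_i}^2$, and make each block as long as possible subject to
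$$T_iE_i\le r^2/100.$$
A single grid interval satisfies this bound by (5.1) and the choice of $m$. On each block, $\hat{\mathbf x}$ has length at most $r/10$. For $i<K$, maximality gives $2T_i(E_i+E_{i+1})>r^2/100$. Therefore
$$\sum_{i<K}T_i^{-1}\le400\|\hat{\mathbf x}\|^2/r^2\le500\,\theta^2.\tag{5.5}$$

*Step 2: local gains control the gap.* Lift $\hat{\mathbf x}$ to $X$, and let $P_0,\dots,P_K$ be its values at the block endpoints. Then $d(P_0,P_K)=L$. Replacing it by a geodesic on $I_i\cup I_{i+1}$ lowers its energy by
$$D_i=E_i+E_{i+1}-\frac{d(P_{i-1},P_{i+1})^2}{T_i+T_{i+1}}\ge0.$$
We claim that
$$\|\hat{\mathbf x}\|^2-L^2\le1000(1+\theta^2)\sum_{i<K}D_i.\tag{5.6}$$
If $K=1$, split the block in two. Then $D_1$ equals the left side, and the claim holds.

Otherwise take $Q_i$ from (5.4) and put
$$v_i=\frac{Q_i-Q_{i-1}}{T_i},\qquad e_i=E_i-T_i|v_i|^2\ge0,\qquad g_i=\frac{|v_{i+1}-v_i|^2}{T_i^{-1}+T_{i+1}^{-1}}.$$
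By (5.4), $D_i\ge e_i+e_{i+1}+g_i$. The weighted mean $\sum T_iv_i$ has norm $L$, and it minimizes the weighted mean square deviation. Hence
$$\begin{aligned}\sum_iT_i|v_i|^2-L^2&\le\sum_iT_i|v_i-v_{K-1}|^2\\&\le\Big(\sum_{i\le K-2}|v_{i+1}-v_i|\Big)^2+T_K|v_K-v_{K-1}|^2\\&\le2\Big(\sum_{i<K}T_i^{-1}\Big)\sum_{i<K}g_i.\end{aligned}$$
The last step uses the Cauchy–Schwarz inequality and $T_K|v_K-v_{K-1}|^2\le g_{K-1}/T_{K-1}$. Adding $\sum e_i$ and using (5.5) proves (5.6).

*Step 3: comparison with CFS.* Either the even or the odd indices carry at least half of $\sum D_i$. Make the replacements for those indices, whose double blocks do not overlap. Sample the result to obtain $\mathbf y\in\Gamma$. Sampling does not increase energy, so
$$J(\mathbf x)-J(\mathbf y)\ge\tfrac12\sum_iD_i-\varepsilon_m.\tag{5.7}$$

Put $\mathbf w=\mathbf y-\mathbf x$ and $\mathbf u=|\mathbf w|^2\nu(\mathbf x)/r$. On a replaced double block, the old and new paths form a loop of length at most $2r/5$. Thus $|\mathbf w|\le r/5$.

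On each block $I=I_i$, the function $\mathbf w$ vanishes at an endpoint, so $M=\max_I|\mathbf w|\le\sqrt{T_i}\,\|\mathbf w\|_I$. Hence $M\|\mathbf x\|_I\le\frac r{10}\|\mathbf w\|_I$, and (2.3) gives $\|\mathbf u\|_I\le2.1M\|\mathbf w\|_I/r$. Summing over the blocks yields
$$\|\mathbf u\|\le0.42\|\mathbf w\|,\qquad|\langle\mathbf x,\mathbf u\rangle|\le0.21\|\mathbf w\|^2.$$
By (3.2), $\mathbf z=\mathbf x+\frac14(\mathbf w+\mathbf u)\in\mathcal F(\mathbf x)$. Since $-1+0.42+1.42^2/4<0$,
$$4[J(\mathbf z)-J(\mathbf x)]=J(\mathbf y)-J(\mathbf x)-\|\mathbf w\|^2+2\langle\mathbf x,\mathbf u\rangle+\tfrac14\|\mathbf w+\mathbf u\|^2\le J(\mathbf y)-J(\mathbf x).$$
Combine this with $J(\mathbf x^+)\le J(\mathbf z)$, (5.6) and (5.7). The result follows because $\|\hat{\mathbf x}\|^2-L^2\ge\Delta(\mathbf x)-\varepsilon_m$ by (5.3). ∎

Call $p\in\partial\Omega$ *regular* if the boundary is $C^2$ near $p$. Let $\mathsf n$ be the unit normal pointing into $\Omega$ and $\tau$ a unit tangent. Writing the boundary as a graph over its tangent line gives a local $C^2$ description $\Omega=\{\psi\ge0\}$ with
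$$\nabla\psi(p)=\mathsf n,\qquad\nabla^2\psi(p)=\kappa\,\tau\tau^T.$$
This defines the curvature $\kappa$. Put $\kappa_+=\max\{\kappa,0\}$. By Lemma 3.1, $\mathsf n\cdot\nu>0$.

The regularity in the next lemma is known (see, e.g., [21]). We give a proof to fix the constant.

**Lemma 5.3 (Shortest paths).** *The derivative $\gamma'$ is Lipschitz, with $|\gamma''|\le2L^2/r$. At almost every time with $\gamma''\ne0$, the path is at a regular boundary point and $\gamma''=-L^2\kappa\,\mathsf n$.*

*Proof.* Let $I$ be an interval of length $s\le r/(3L)$, and let $w$ be the increment of $\gamma$ on $I$. Replacing $\gamma|_I$ by the arc (3.3) preserves the class. Minimality gives
$$\int_I|\gamma'-w/s|^2=\|\gamma\|_I^2-\frac{|w|^2}s\le\frac{L^4s^3}{3r^2}.$$
By Campanato's criterion [22], a function is Lipschitz if its squared $L^2$ deviation from its mean is $O(|I|^3)$ on all short intervals $I$. This applies to $\gamma'$. At a point where $\gamma''$ exists, the left side is $|\gamma''|^2s^3/12+o(s^3)$, which proves the bound.

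Off the boundary, $\gamma''=0$. Isolated contact times are countable. So are visits to the non-regular points, because $\gamma'\ne0$. At any other contact time where $\gamma''$ exists, zeros of $\psi\circ\gamma$ accumulate, so its first two derivatives vanish. This gives $\mathsf n\cdot\gamma'=0$ and $\mathsf n\cdot\gamma''=-L^2\kappa$. Finally, $\gamma'\cdot\gamma''=0$ because the speed is constant. ∎

Call a bounded Lipschitz function $f\ge0$ on $\mathbb R^2$ *admissible* if, at each boundary point, either $f>2/r$, or the point is regular and $f\,\mathsf n\cdot\nu>\kappa_+$.

**Lemma 5.4 (Sharp correction).** *For admissible $f$ there is $\eta>0$ such that*
$$p+tw+\tfrac t2|w|^2f(p)\nu(p)\in\Omega\qquad\text{if }p,p+w\in\Omega,\ |w|\le\eta,\ t\in[0,1].\tag{5.8}$$
*There is a uniformly bounded sequence of admissible functions $f_l$ with $\lim_l f_l\,\mathsf n\cdot\nu\le\kappa_+$ at every regular point.*

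*Proof.* By compactness of $\partial\Omega$, it suffices to prove (5.8) near each boundary point $p_0$. If $f(p_0)>2/r$, apply (3.2) with the smaller length $2/f(p)$ in place of $r$.

Otherwise choose $b$ with $\kappa_+<b<f\,\mathsf n\cdot\nu$ at $p_0$. For $p,p'$ near $p_0$ we have $\nabla^2\psi(p')\preceq bI$ and $\nabla\psi(p')\cdot f(p)\nu(p)\ge b$. Thus $\psi(p+tw)\ge-\frac b2t|w|^2$, and the correction raises $\psi$ by at least $\frac b2t|w|^2$.

Define $f_0=\min\{2/r,\kappa_+/(\mathsf n\cdot\nu)\}$ at regular points and $f_0=2/r$ at the other boundary points. This function is upper semicontinuous on $\partial\Omega$. The functions
$$f_l(p)=l^{-1}+\max_{p'\in\partial\Omega}\big(f_0(p')-l|p-p'|\big)_+$$
are admissible and converge to $f_0$ on $\partial\Omega$. If $\partial\Omega$ is empty, take $f_l=0$. ∎

**Proposition 5.5 (Descent near the optimum).** *Fix $\alpha$ and let $m\to\infty$ along a sequence. For each $m$, let $\mathbf x^*$ minimize $J$ on $S_\alpha$, and let $\mathbf x\in S_\alpha\setminus\{\mathbf x^*\}$. Suppose that $\Delta=\Delta(\mathbf x)\to0$. Then, along a subsequence,*
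$$\Delta>0\qquad\text{and}\qquad J(\mathbf x)-J(\mathbf x^+)\ge\frac{\Delta}{4(1+\theta^2)}.$$

*Proof. Step 1: limits.* By (5.1) and (5.3), $\|\hat{\mathbf x}\|^2\to L^2$ and $L\le\Lambda$. Every weak $H^1$ cluster point of $\hat{\mathbf x}$ is a uniform limit. It lies in $\alpha$ and has energy at most $L^2$, so it equals $\gamma$. The norms converge, so $\mathbf x\to\gamma$ strongly in $H^1$. The same holds for $\mathbf x^*$.

Put $\mathbf w=\mathbf x^*-\mathbf x$ and $s=\|\mathbf w\|\to0$. Pass to a subsequence on which $\mathbf w/s\to\omega$ weakly in $H_0^1$ and uniformly. Then $\|\omega\|\le1$.

Let $U$ be a bounded Lipschitz field. By (2.3), $|\mathbf w|^2U(\mathbf x)/s^2$ is bounded in $H^1$. It converges uniformly, and hence weakly, to $|\omega|^2U(\gamma)$. Therefore
$$\langle\mathbf x,|\mathbf w|^2U(\mathbf x)\rangle=s^2\big(B(U)+o(1)\big),\qquad B(U):=-\int_0^1\gamma''\cdot U(\gamma)\,|\omega|^2.\tag{5.9}$$
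This remains true if $\mathbf x$ is replaced by $\mathbf x^*$, or if $\mathbf w$ is changed by $O(s^2)$ in $H_0^1$.

*Step 2: two comparisons.* Fix an admissible $f$ and put $t=1/(2(1+\theta^2))$. Let $\tilde{\mathbf w}=\mathbf w+\frac12|\mathbf w|^2(f\nu)(\mathbf x)$. For large $m$, (5.8) gives $\mathbf x+t\tilde{\mathbf w}\in\Gamma$. Applying (3.2) with parameter $1$ to the displacement $t\tilde{\mathbf w}$ gives
$$\mathbf x+t\tilde{\mathbf w}+t^2|\tilde{\mathbf w}|^2\nu(\mathbf x)/r\in\mathcal F(\mathbf x).$$
Expand its cost using (5.9) and $2\langle\mathbf x,\mathbf w\rangle=-\Delta-s^2$. This yields
$$J(\mathbf x^+)-J(\mathbf x)\le-t\Delta+ts^2\Big[-1+B(f\nu)+t\Big(1+\frac{2B(\nu)}r\Big)+o(1)\Big].\tag{5.10}$$

Next let $\xi=-\mathbf w+\frac12|\mathbf w|^2(f\nu)(\mathbf x^*)$, and let $\zeta:[0,1]\to[0,1]$ be smooth. The constraints act separately on the waypoints. So by (5.8), both $\zeta\xi$ and $(1-\zeta)\xi$ are feasible directions at $\mathbf x^*$. The point $\mathbf x^*$ is a local minimizer on $\Gamma$, because the class is locally constant on $S$. Hence
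$$0\le2\langle\mathbf x^*,\zeta\xi\rangle\le2\langle\mathbf x^*,\xi\rangle=\Delta-s^2\big(1-B(f\nu)+o(1)\big).\tag{5.11}$$

If $\Delta/s^2$ is unbounded, (5.10) proves the proposition. Assume from now on that it is bounded.

*Step 3: tangency.* Divide (5.11) by $s$ and pass to the limit. This gives $\langle\gamma,\zeta\omega\rangle=0$ for every $\zeta$, so $\gamma''\cdot\omega=0$ almost everywhere.

Write $\omega=a\tau+b\tau^\perp$, where now $\tau=\gamma'/L$. Then $a,b\in H^1_0$, and $b=0$ almost everywhere on $C=\{\gamma''\ne0\}$. The derivative of an $H^1$ function vanishes almost everywhere on its zero set. Thus $\omega'=a'\tau+a\gamma''/L$ almost everywhere on $C$. It follows that
$$|\omega'|^2\ge(|\omega|')^2+|\gamma''|^2|\omega|^2/L^2$$
almost everywhere on $C$. Off $C$ this inequality is immediate.

Put $W=\int|\omega|^2$ and $A=\int|\gamma''|^2|\omega|^2/L^2$. Wirtinger's inequality and Lemma 5.3 give
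$$1-A\ge\pi^2W,\qquad A\le4\theta^2W,\qquad 2B(\nu)/r\le4\theta^2W.$$
Since $8<\pi^2$,
$$1+2B(\nu)/r\le1+4\theta^2W\le(1-A)+8\theta^2W\le(1+\theta^2)(1-A).\tag{5.12}$$
In particular, $A<1$.

*Step 4: the choice of $f$.* The limit $\omega$ does not depend on $f$. Lemmas 5.3 and 5.4 and dominated convergence give
$$\limsup_lB(f_l\nu)\le\int_CL^2\kappa_+^2|\omega|^2\le A.$$
Choose $f=f_l$ with $B(f\nu)\le A+(1-A)/4$. By (5.12), the bracket in (5.10) is at most $-(1-A)/4+o(1)$, which proves the descent bound. By (5.11), $\Delta\ge s^2\big(\frac34(1-A)+o(1)\big)>0$. ∎

### 5.2. Proof of the Main Result

*Proof of Theorem 5.1.* For $\mathbf x\in S$, the segment $[\mathbf x,\mathbf x^+]$ lies in $S$ by convexity of $J$ and of $\mathcal F(\mathbf x)$. Hence the class is preserved. Iterating Proposition 5.2 gives (5.2).

We claim that, for large $m$, each nonempty $S_\alpha$ has a unique minimizer and $\Delta(\mathbf x^+)\le(1-c)\Delta(\mathbf x)$ on $S_\alpha$. By the Arzelà–Ascoli theorem, only finitely many classes contain a path of energy at most $5\Lambda^2/4$. So if the claim fails for infinitely many $m$, it does so in a fixed class.

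Two distinct minimizers for infinitely many $m$ would contradict the conclusion $\Delta>0$ of Proposition 5.5. Suppose instead that the contraction fails at some $\mathbf x$ for infinitely many $m$. Then Proposition 5.2 gives
$$0<\Delta(\mathbf x)<4\varepsilon_m/c\to0.$$
Proposition 5.5 again gives a contradiction, since $c<1/(4(1+\theta^2))$. This proves the claim. As the class is locally constant, $\mathbf x^*$ is a strict local minimizer on $\Gamma$.

If $\varphi_j(p)=0$ at $p\in\Omega$, the convex set $F_j(p)$ lies in the half-plane $\{y:\nabla\varphi_j(p)\cdot(y-p)\ge0\}$. A weak local optimum in $S_\alpha$ therefore solves its own subproblem. The contraction forces its gap to be zero, so it equals $\mathbf x^*$.

Finally, optimality of $\mathbf x^+$ gives $\langle\mathbf x^+,\mathbf x-\mathbf x^+\rangle\ge0$. Hence
$$\|\mathbf x^+-\mathbf x\|^2\le J(\mathbf x)-J(\mathbf x^+)\le\Delta(\mathbf x).\tag{5.13}$$
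The $k$th step thus has norm at most $\Lambda(1-c)^{(k-1)/2}$. The sequence converges to a point of zero gap, and summing the steps gives the stated distance bound. ∎

### 5.3. Sharpness: Examples

**Proposition 5.6 (Optimal order of the rate).** *For the obstacle given by $\varphi(p)=|p|-1$ and any $\Lambda\notin2\pi\mathbb Z$, the constant $c$ in the gap contraction of Theorem 5.1 cannot be replaced by a number larger than $2\pi^2/\Lambda^2$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Take $x_0=1$, $G=e^{i\Lambda}$, $m$ large and $\beta=\Lambda/m$. The subproblem depends only on the angles $\vartheta_q$ of the reference waypoints. Denote its solution by $Y(\vartheta)$.

At $\vartheta^*_q=q\beta$, the solution is $x_q^*=e^{iq\beta}$, and all multipliers are positive. This fixed point has cost below $\Lambda^2$, so it is the minimizer in its class. Near $\vartheta^*$ all constraints stay active and $Y$ is smooth. Write $Y_q=e^{i\vartheta_q}(1+ia_q)$, so that the new angles are $\vartheta_q+\arctan a_q$. The optimality equations are
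$$\operatorname{Im}\big[e^{-i\vartheta_q}(Y_{q+1}-2Y_q+Y_{q-1})\big]=0.$$
Their linearization for an angle perturbation $\eta$ is
$$\cos\beta\,\big[(\eta+a)_{q+1}+(\eta+a)_{q-1}-2\eta_q\big]=2a_q.$$
So $\eta_q=\sin(\pi q/m)$ is an eigenvector of the linearized angle map, with eigenvalue
$$\rho=\frac{1-\cos\beta}{1-\cos\beta\cos(\pi/m)}\longrightarrow\frac{\Lambda^2}{\Lambda^2+\pi^2}\qquad(m\to\infty).$$

The smooth function $J\circ Y$ has a local minimum at $\vartheta^*$. For $\mathbf x=Y(\vartheta^*+\epsilon\eta)$ we therefore have $\Delta(\mathbf x)=b\epsilon^2+o(\epsilon^2)$ and $\Delta(\mathbf x^+)=b\rho^2\epsilon^2+o(\epsilon^2)$ for some $b$. The angles of $\mathbf x$ and $\mathbf x^+$ differ by $\epsilon\rho(1-\rho)\eta+o(\epsilon)$, so (5.13) gives $b>0$. The ratio of the gaps tends to $\rho^2$, which exceeds $1-2\pi^2/\Lambda^2$ for large $m$. ∎

**Remark 5.7.** The plane cannot be replaced by $\mathbb R^3$. Outside the unit ball, take $x_0=(1,0,0)$ and $G=(0,1,0)$. Equally spaced waypoints on the short and on the long great-circle arc give two homotopic fixed points. Their costs tend to $\pi^2/4$ and $9\pi^2/4$.

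**Remark 5.8.** Sharp obstacle corners cannot be allowed either. Take the obstacle $(-2,0)^2$ with its signed distance. Consider the points $(-1+i/m_1,0)$ for $0\le i<m_1$, followed by $(0,-i/m_2)$ for $1\le i\le m_2$, where $m_1+m_2=m+1$. Every second difference is zero or points normally into the obstacle, so this trajectory is a fixed point. Its cost is $m(1/m_1+1/m_2)$. Different splits thus give fixed points with different costs along the same route.

## 6. Conclusion

The convergence assertion of [1] holds in full generality exactly when $n\le2$. For planar planning with a velocity cost, rounded static obstacles and a fine discretization, CFS finds the best trajectory in its homotopy class. It does so at a linear rate that is independent of the horizon and of optimal order in the initial cost.

The threshold $m_0$ comes from a compactness argument and is not explicit, although (5.2) holds above an explicit threshold. The theorem needs a bound on the cost of the first feasible iterate, which an infeasible initial guess may not provide uniformly in $m$. Moving obstacles and the tracking and acceleration costs of [1] are not covered.

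## References

1. C. Liu, C.-Y. Lin and M. Tomizuka, *The convex feasible set algorithm for real time optimization in motion planning*, SIAM J. Control Optim. 56 (2018); arXiv:1709.00627.
2. Q. Tran Dinh and M. Diehl, *Sequential convex programming methods for solving nonlinear optimization problems with DC constraints*, arXiv:1107.5841.
3. Z. Lu, *Sequential convex programming methods for a class of structured nonlinear programming*, arXiv:1210.3039.
4. J.-S. Pang, M. Razaviyayn and A. Alvarado, *Computing B-stationary points of nonsmooth DC programs*, Math. Oper. Res. 42 (2017).
5. J. Bolte and E. Pauwels, *Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs*, Math. Oper. Res. 41 (2016).
6. P. Yu, T. K. Pong and Z. Lu, *Convergence rate analysis of a sequential convex programming method with line search for a class of constrained difference-of-convex optimization problems*, arXiv:2001.06998.
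7. R. Liu and S. Pan, *Convergence analysis of inexact MBA method for constrained upper-$\mathcal C^2$ optimization problems*, arXiv:2511.09940.
8. J. Xu, G. Li and T. K. Pong, *Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods*, arXiv:2610.26263.
9. Y. Mao, M. Szmuk, X. Xu and B. Açıkmeşe, *Successive convexification: a superlinearly convergent algorithm for non-convex optimal control problems*, arXiv:1804.06539.
10. D. Luo, P. Elango and B. Açıkmeşe, *Remarks on "Successive convexification: a superlinearly convergent algorithm for non-convex optimal control problems"*, arXiv:2403.00733.
11. P. Werner, T. Marcucci and D. Rus, *Biconvex optimization for smooth minimum-time trajectories around convex obstacles*, arXiv:2608.02834.
12. B. P. Graesdal, A. Amice, P. A. Parrilo and R. Tedrake, *Semidefinite relaxations for collision-free motion planning*, arXiv:2606.14063.
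13. M. Amiri, S. Didari, D. Ataee Tarzanagh, H. Moon and Y. Kwon, *Continuous-time motion planning and steering with global convergence*, arXiv:2610.30607.
14. R. L. Bishop, *The intrinsic geometry of a Jordan domain*, arXiv:math/0512622.
15. M. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, 1999.
16. T. H. Colding and W. P. Minicozzi II, *Width and mean curvature flow*, Geom. Topol. 12 (2008).
17. K. Hayashi, *A polynomial time algorithm to compute geodesics in CAT(0) cubical complexes*, Discrete Comput. Geom. 65 (2021).
18. P.-A. Absil, R. Mahony and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim. 16 (2005).
19. J. K. Hale and G. Raugel, *Convergence in gradient-like systems with applications to PDE*, Z. Angew. Math. Phys. 43 (1992).
20. Yu. G. Reshetnyak, *Inextensible mappings in a space of curvature no greater than K*, Siberian Math. J. 9 (1968).
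21. A. Lytchak, *Almost convex subsets*, Geom. Dedicata 115 (2005).
22. S. Campanato, *Proprietà di hölderianità di alcune classi di funzioni*, Ann. Scuola Norm. Sup. Pisa 17 (1963).
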